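# Learning to Sample Is Statistically Optimal: The Price of Bad Examples for Any Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data a learning algorithm needs when a fraction $\tau$ of its examples is bad and we control only which examples it is fed. Suppose the algorithm reaches risk $u$ from $m(u)$ clean examples. We show that small-loss Gibbs sampling, with annealing, restarts and validation, reaches risk $\tau+O(\epsilon)$ from a sample of order

$$\frac{1}{\epsilon^2}\Big(\int_{\epsilon/2}^{\tau}\sqrt{m(u)\log(e\tau/u)}\,du\Big)^2,\qquad \epsilon\le\tau .$$

We prove a matching lower bound for all methods and essentially every function $m$. The algorithm and the bounded loss are arbitrary, and the output is a single run of the given algorithm. The result is an optimal black-box reduction from agnostic to realizable learning, polynomially better than earlier reductions of this generality. We also show that bounded label noise typically costs only a logarithmic factor in sample size, including in adversarial training. The guarantees are statistical: the number of restarts can be exponential.

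## 1 INTRODUCTION

A common defense against misleading training points is to let the current model decide what to train on next. Zhou et al. [2025] derive such a rule from PAC-Bayes bounds. Their algorithms, SGDA-Q and pairwise SGD-Q, select example $i$ with probability

$$q(i)\propto\exp\big(-\mathcal L(h,z_i)/\nu\big), \tag{1}$$

where $h$ is the current model and $\nu$ is a temperature. In their experiments, this rule protects adversarial training against label noise at rates of 20% and 40%.

Their bounds do not explain this. The bounds grow linearly with the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ between the learned and the uniform distribution on index sequences, which is assumed to be $\tilde O(1)$. A sampler that avoids a fraction $\tau$ of the indices for $T$ steps has divergence at least $\tau T$. The bounds also require convexity, and they control only the generalization gap. It remains open whether a learned sampler can make a given algorithm robust, and how much data this takes.

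We answer both questions for arbitrary algorithms. The main idea is to use rule (1) as the *prior*. The ideal posterior samples only clean points, so it is far from uniform. However, it is close to the Gibbs distribution of any model that is accurate on clean points, unless that model already meets our target. Each model therefore makes a better one statistically cheap to find.

This paper contributes the following.

- We bound the sample size under contamination by an integral of the clean sample complexity (Theorem 4.2), and show that no method improves on the bound (Theorem 4.3).
- We convert any clean learning curve $D/n$ into the excess risk $O(\sqrt{\tau D/n}+D/n)$, with no logarithmic loss and no knowledge of $\tau$ (Corollary 4.4).
- We determine the cost of bounded label noise when the risk is measured on noise-free test data under attack (Theorem 4.5).

## 2 RELATED WORK

PAC-Bayes bounds over index sequences were developed by London [2017] and Zhou et al. [2023, 2025]. Preferring examples with small loss is a widespread heuristic [Han et al., 2018], with guarantees in structured problems such as linear regression [Shen and Sanghavi, 2019, Shah et al., 2020]. Restarting until a subsample is clean is the principle of RANSAC [Fischler and Bolles, 1981], and Chum et al. [2003] resample from the inliers of the current fit.

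The closest results are reductions from agnostic to realizable learning. Hopkins et al. [2022] run the learner on all labelings of a sample, and Hanneke et al. [2025] run it on all subsets. Both then validate, which in general takes order $m(\epsilon/2)/\epsilon^2$ examples. Reductions through boosting and compression lose only logarithms [David et al., 2016, Montasser et al., 2019, Alon et al., 2021], but they need a distribution-free learner and return a majority vote.

Optimal rates have been obtained by problem-specific methods for binary VC classes [Hanneke et al., 2024, Mathiasen et al., 2026] and for their adversarially robust version [Montasser, 2026, Hanneke and Shaeiri, 2026]. Our theorem also covers these cases, and we do not claim their rates as new.

Our proofs borrow three ideas. Paying only for a learner's mistakes goes back to Ben-David et al. [2009]. Chaining is due to Dudley [1967] and was combined with PAC-Bayes by Audibert and Bousquet [2007]. Sparse targets were used to force a logarithm in lower bounds by Massart and Nédélec [2006].

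## 3 PRELIMINARIES

Let $\mathcal W$ be any set of models and $\mathcal L:\mathcal W\times\mathcal Z\to[0,1]$ a loss. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$, and $R(h)=\mathbb E_{z\sim\mathcal D}\,\mathcal L(h,z)$. For an index sequence $\phi$, we write $A(S;\phi)$ for the output of a possibly randomized algorithm $A$ fed with $z_{\phi_1},z_{\phi_2},\dots$. Logarithms are natural, $C$ denotes universal constants, and all maps are assumed measurable.

We model bad examples by

$$\mathcal D=(1-\tau)\mathcal D_0+\tau\mathcal D_1, \tag{2}$$

where $\mathcal D_0$ is the clean distribution and $\mathcal D_1$ is arbitrary. The risk under $\mathcal D_0$ is denoted by $R_0$. A model that fits the clean part has risk at most $\tau$, so we call $R(h)-\tau$ the *excess risk*. Two special cases are of particular interest.

**Agnostic learning.** For a $\{0,1\}$-valued loss and any comparator $h^*$, let $\mathcal D_0$ be $\mathcal D$ conditioned on $\mathcal L(h^*,z)=0$. Then (2) holds with $\tau=R(h^*)$, and $\mathcal D_0$ is realizable. Thus (2) does not restrict $\mathcal D$.

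**Adversarial training with label noise.** Let $z=(x,y)$ and

$$\mathcal L(h,(x,y))=\mathbb I\big[h(x')\ne y\text{ for some }x'\in\mathcal U(x)\big],$$

where the perturbation sets $\mathcal U(x)$ are nonempty. The true label $f(x)$ is replaced by a different label with probability $\eta(x)\le\eta<1/2$. Here $\mathcal D_0$ is the law of an example given that its label was not replaced. If $\eta(x)$ is constant, this is the noise-free distribution. We write $R^\star(h)=\mathbb E_x\,\mathcal L(h,(x,f(x)))$ for the noise-free risk.

## 4 MAIN RESULTS

Our only assumption on $A$ concerns its behavior on the single distribution $\mathcal D_0$. It may behave arbitrarily when its input contains a bad example. Fix $\delta\in(0,1/25]$ and put $b=\log(1/\delta)$.

**Definition 4.1** (Clean sample complexity). *A non-increasing function $m:(0,1]\to\mathbb N$ with $m(u)\ge b/u$ is a clean sample complexity of $A$ if the following holds for every $u$. When fed at least $m(u)$ independent examples from $\mathcal D_0$, the algorithm returns $h$ with $R_0(h)\le u$ with probability at least $1-\delta$.*

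The condition $m(u)\ge b/u$ can always be met by enlarging $m$. Given $0<\epsilon\le\bar\tau\le1/2$, define

$$u_j=2^{-j}\bar\tau,\qquad m_j=m(u_j),\qquad J=\lceil\log_2(\bar\tau/\epsilon)\rceil,\qquad I=\sum_{j=0}^Ju_j\sqrt{(j+1)m_j}.$$

Then $\epsilon/2<u_J\le\epsilon$, and $I$ is the dyadic form of the integral in the abstract.

**Theorem 4.2** (Upper bound). *Let $m$ be a clean sample complexity of $A$, and let $\tau\le\bar\tau$. Algorithm 1 uses at most $CI^2/\epsilon^2$ examples from $\mathcal D$. It returns a model $\hat h=A(S;\phi)$ and a number $U$ such that, with probability at least $1-\delta/4$,*

$$R(\hat h)\le U\le\tau+2\epsilon .$$

**Theorem 4.3** (Lower bound). *Let $m$ be non-increasing with $m(u)\ge1024\,b/u$, and let $n\le I^2/\epsilon^2$. There are a binary classification problem on a finite domain, an algorithm $A$, and a finite family of distributions (2) with the following properties. Each member has $\tau\le\bar\tau$, and $m$ is a clean sample complexity of $A$ for each. For every learner using $n$ examples, some member gives*

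$$R(\hat h)\ge\tau+10^{-5}\epsilon\quad\text{with probability at least }1/3 .$$

The proofs are in Appendices A and C. The learner in Theorem 4.3 may know the family and need not use $A$. Hence learning to sample is minimax optimal among all methods, up to constant factors in $n$ and $\epsilon$. Table 1 compares the result with earlier reductions.

| Reference | Output | Sample size, $m(u)\asymp d/u$ | Excess risk, $m(u)\asymp u^{-1/\alpha}$ |
|---|---|---|---|
| Hopkins et al. [2022], Hanneke et al. [2025] | one run | $O(d/\epsilon^3)$ | $O(n^{-\alpha/(1+2\alpha)})$ |
| David et al. [2016], Montasser et al. [2019] | majority vote | $O(d\log^2(d/\epsilon)/\epsilon^2)$ | needs a distribution-free learner |
| This work | one run | $\Theta(d(\tau+\epsilon)/\epsilon^2)$ | $\tilde\Theta(n^{-\min\{\alpha,1/2\}})$ |

Table 1: Black-box guarantees at constant confidence, with no assumption on the growth function of a model class.

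For learning curves of order $1/n$, we need no information about $\tau$.

**Corollary 4.4** (Optimal reduction). *Let $\delta\le1/50$ and $D\ge b$. Suppose that, for every $k$, the algorithm $A$ attains $R_0\le D/k$ from $k$ clean examples with probability at least $1-\delta$. There is a procedure, not depending on $\tau\in[0,1)$, that returns $\hat h=A(S;\phi)$ such that, with probability at least $1-2\delta$,*

$$R(\hat h)\le\tau+C\Big(\sqrt{\frac{\tau D}{n}}+\frac Dn\Big).$$

Under bounded label noise, a simpler variant controls the noise-free risk.

**Theorem 4.5** (Label noise). *In the label noise model, let $\beta=1-2\eta$ and $\tau\le\bar\tau$, and let $m$ be a clean sample complexity of $A$. The greedy variant of Algorithm 1 uses at most $C\beta^{-2}\sum_{j=0}^J(j+1)m_j$ examples. With probability at least $1-\delta$, it returns $\hat h=A(S;\phi)$ with $R^\star(\hat h)\le3\epsilon/\beta$.*

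*Conversely, let $m(u)\ge1024\,b/u$ and $n\le(J+1)m_J/1600$. There is a family of such problems with $\eta=1/4$ in which every learner, on some member, has $R^\star(\hat h)\ge\epsilon/256$ with probability at least $1/2$.*

If the $m_j$ grow geometrically, as they do for power laws, the sum is $O((J+1)m_J)$. For $\eta=1/4$, say, the worst-case price of label noise is then a factor $\Theta(\log(e\bar\tau/\epsilon))$ in sample size.

### 4.1 THE ANNEALED GIBBS SAMPLER

The algorithm applies rule (1) with $1/\nu=j$ in epoch $j$. Unlike SGDA-Q, it samples without replacement, retrains in each epoch, and repeats each epoch many times. The runs form a tree. Its parameters are $\kappa=1$ and

$$K_j=81\kappa(j+1)u_jm_j,\qquad \Lambda_j=4\sum_{i\le j}K_i,\qquad n_V=\Big\lceil\Big(\frac{20}{u_J}\sum_{j=0}^J\sqrt{u_j\Lambda_j}\Big)^2\Big\rceil,$$

$$\lambda_j=\sqrt{\frac{\Lambda_j}{n_Vu_j}},\qquad \Gamma=\sum_{j=0}^J\lambda_ju_j .$$

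**Algorithm 1** Annealed Gibbs sampling with restarts

1. Split $S$ into disjoint parts: a validation set $V$ of size $n_V$ and, for each $j=0,\dots,J$, a collection of $2(j+2)$ *pools* of size $8m_j$.
2. Create a root $h_{-1}$ at level $-1$. It is a formal model with $\mathcal L(h_{-1},\cdot)\equiv0$.
3. For $j=0,\dots,J$, for each node $h$ of level $j-1$ and each pool of level $j$, repeat independently $\lceil e^{2K_j}\rceil$ times:
   - Draw a sequence $\phi$ of $m_j$ indices from the pool without replacement. Each draw picks a remaining index $i$ with probability proportional to $\exp(-j\,\mathcal L(h,z_i))$.
   - Attach $A(S;\phi)$ as a child of $h$.
4. Give each non-root node $h_j$, with ancestors $h_{-1},\dots,h_{j-1}$, the score
$$\mathrm{sc}(h_j)=\frac1{n_V}\sum_{z\in V}\Big[\mathcal L(h_j,z)+\sum_{i=0}^j\lambda_i\big(\mathcal L(h_i,z)-\mathcal L(h_{i-1},z)\big)^2\Big].$$
5. Return a node $\hat h$ of smallest score, and $U=\mathrm{sc}(\hat h)+\Gamma$.

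The *greedy variant* sets $\kappa=2/\beta$ and omits $V$ and the scores. At each level $j$, it keeps only the child with the smallest empirical risk on $\lceil36K_j/(\beta u_j)\rceil$ fresh examples. It returns the node kept at level $J$.

To see why the Gibbs rule helps, consider a model with clean risk about $u$. If its risk is below $\tau$, it already meets the target. Otherwise it must have large loss on nearly all bad examples, so its loss separates bad from clean points up to an error $O(u)$. A clean sequence of length $m$ then costs about $mu\log(e\bar\tau/u)$ nats under the Gibbs prior, against $m\tau$ nats under the uniform prior. Successive models also have nearly equal losses, so comparisons between them have small variance. The score exploits this.

## 5 APPLICATIONS

**Application 1: Power-Law Learning Curves**

Suppose that a training pipeline has clean risk of order $n^{-\alpha}$ on the distribution at hand, with $0<\alpha\le1$. The pipeline may be non-convex. For fixed $\bar\tau$ and $\delta$, we have $I\asymp\sum_{j\le J}\sqrt{j+1}\,u_j^{1-1/(2\alpha)}$. By Theorems 4.2 and 4.3, the optimal worst-case excess risk has order

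$$\Big(\frac{\log n}{n}\Big)^{\alpha}\ \text{ if }\alpha<\tfrac12,\qquad \frac{\log^{3/2}n}{\sqrt n}\ \text{ if }\alpha=\tfrac12,\qquad \frac1{\sqrt n}\ \text{ if }\alpha>\tfrac12 .$$

In particular, bad examples do not change any exponent $\alpha\le1/2$.

**Application 2: Adversarial Training by Descent Ascent**

Let $\ell((\mathbf w,\mathbf v);(x,y))=-y\langle\mathbf w,x+\mathbf v\rangle$, with $y=\pm1$. The perturbation $\mathbf v$ ranges over a compact set, which may depend on $x$, and $\|x+\mathbf v\|_2\le1$. The robust error is $\mathcal L=\mathbb I[\max_{\mathbf v}\ell\ge0]$. Fix a unit vector $\mathbf w^*$, call an example clean if $\max_{\mathbf v}\ell((\mathbf w^*,\mathbf v);z)\le-\rho$, and let $\tau$ be the mass of the other examples.

Let $A$ start at zero, maximize exactly over $\mathbf v$, and take a unit descent step whenever $\mathcal L=1$. On clean data it makes at most $\rho^{-2}$ updates, by the perceptron argument [Novikoff, 1962]. The conversion of Littlestone [1989] then selects an iterate with $D=O(\rho^{-2}+b)$ (see Appendix A.3). Corollary 4.4 gives a single linear classifier with robust error

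$$\tau+O\Big(\sqrt{\frac{\tau(\rho^{-2}+b)}{n}}+\frac{\rho^{-2}+b}{n}\Big)$$

in any dimension.

**Application 3: Agnostic PAC Learning**

Realizable learners with $D=O(d+b)$ are known for partial concept classes of VC dimension $d$ [Aden-Ali et al., 2023] and for VC classes under arbitrary perturbation sets [Montasser, 2026]. Corollary 4.4 makes each of them agnostic without losing a logarithm.

The reduction also preserves properness. The support vector machine has $D=O(d+b)$ for halfspaces in $\mathbb R^d$ [Bousquet et al., 2020]. Running it on a learned subsample therefore yields a *halfspace* with excess risk $O(\sqrt{\tau(d+b)/n}+(d+b)/n)$.

All our upper bounds extend to pairwise losses by treating $\lfloor n/2\rfloor$ disjoint pairs as the examples.

## 6 CONCLUSIONS

We determined the worst-case statistical price of bad examples in terms of the clean learning curve, and showed that small-loss Gibbs sampling attains it. Algorithm 1 makes $\exp(O(\sum_jK_j))$ calls to $A$. Polynomial time cannot be expected in this generality, since proper agnostic learning of halfspaces is NP-hard [Guruswami and Raghavendra, 2009]. Our results do not cover a single run of SGDA-Q without restarts. Finding conditions under which a few restarts suffice is a natural next step.

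## A APPENDIX: PROOFS OF THE UPPER BOUNDS

Attach to each example a hidden bit $B\sim\mathrm{Bernoulli}(\tau)$, with $z\sim\mathcal D_B$ given $B$. The example is *clean* if $B=0$. Define

$$\Delta(h)=\mathbb E\,|\mathcal L(h,z)-B| .$$

The root has $\Delta(h_{-1})=\tau\le u_0$. Since $u_jm_j\ge b$, we have $K_j\ge81(j+1)b$. Hence

$$e^{-K_j}\le\delta^{j+2},\qquad 2(j+2)\lceil e^{2K_j}\rceil\le e^{3K_j}. \tag{3}$$

The second inequality bounds the number of children of a node of level $j-1$.

### A.1 THE GIBBS PRIOR

**Lemma A.1.** *Every model satisfies $R(h)\le\tau+R_0(h)$ and $\Delta(h)\le2R_0(h)+\tau-R(h)$.*

*Proof.* Let $R_1$ be the risk under $\mathcal D_1$. Then $R=(1-\tau)R_0+\tau R_1$, which gives the first claim. Moreover,

$$\Delta=(1-\tau)R_0+\tau(1-R_1)=2(1-\tau)R_0+\tau-R .\qquad\square$$

**Lemma A.2** (One epoch). *Let $\kappa\ge1$. Condition on everything generated before level $j$, and let $h$ be a node of level $j-1$ with $\Delta(h)\le4\kappa u_j$. With probability at least $1-\delta^{j+2}$, some child $h'$ of $h$ has $R_0(h')\le u_j$.*

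*Proof.* Consider one pool of level $j$. It is independent of $h$. Write $\ell_i=\mathcal L(h,z_i)$, and let $c$ be the number of clean points in the pool.

*Step 1: clean sequences are usually successful.* The pool has $8m_j$ points and $\tau\le1/2$. By Hoeffding's inequality, $c\ge2m_j$ except with probability $e^{-m_j}\le\delta$.

On this event, let $\mathbb Q$ be uniform over sequences of $m_j$ distinct clean indices in the pool. Given the hidden bits, each such sequence indexes an i.i.d. sample from $\mathcal D_0$. Let $\pi$ be the probability, over $\phi\sim\mathbb Q$ and the randomness of $A$, that $R_0(A(S;\phi))>u_j$. Its conditional expectation is at most $\delta$. By Markov's inequality, $\pi\le1/2$ except with probability $2\delta$.

*Step 2: change of measure.* Let $\mathbb P$ be the law of the sequence drawn by the algorithm, and let $W=\sum_iB_ie^{-j\ell_i}$, with sums taken over the pool. For $\phi$ in the support of $\mathbb Q$, the total weight remaining before draw $t$ is at most $c-t+1+W$. Also $c-t+1\ge m_j$. Therefore

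$$\frac{\mathbb Q(\phi)}{\mathbb P(\phi)}\le\prod_{t=1}^{m_j}e^{j\ell_{\phi_t}}\Big(1+\frac{W}{c-t+1}\Big)\le\exp\Big(\sum_iX_i\Big),\qquad X_i=(1-B_i)\,j\ell_i+B_ie^{-j\ell_i}.$$

*Step 3: the exponent is small.* Convexity gives $e^{-j\ell}\le1-\ell+e^{-j}$ on $[0,1]$. Hence $X_i\le(j+1)|\ell_i-B_i|+e^{-j}B_i$. The variables $Y_i=X_i/(j+1)$ are i.i.d., lie in $[0,1]$, and satisfy

$$\mathbb EY_i\le\Delta(h)+e^{-j}\tau\le5\kappa u_j .$$

Since $\mathbb Ee^{Y_i}\le\exp(2\mathbb EY_i)$, Markov's inequality gives

$$\sum_iY_i\le80\kappa u_jm_j+b\le81\kappa u_jm_j$$

except with probability $\delta$. Then $\mathbb P(\phi)\ge e^{-K_j}\mathbb Q(\phi)$ for all $\phi$.

*Step 4: restarts.* On these events, each repetition yields $R_0\le u_j$ with probability at least $e^{-K_j}/2$. All $\lceil e^{2K_j}\rceil$ repetitions fail with probability at most $\exp(-e^{K_j}/2)\le\delta$.

Thus one pool fails with probability at most $5\delta\le\sqrt\delta$. The $2(j+2)$ pools are independent, which proves the claim. $\square$

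### A.2 SELECTING A RUN

**Lemma A.3.** *Let $X\in[-1,1]$, let $\hat{\mathbb E}$ denote the average over $k$ independent copies, and let $0<\lambda\le1/3$ and $\Lambda>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$:*

$$\text{(a)}\quad \mathbb EX\le\hat{\mathbb E}X+\lambda\hat{\mathbb E}X^2+\frac{\Lambda}{\lambda k},$$

$$\text{(b)}\quad \hat{\mathbb E}X+\lambda\hat{\mathbb E}X^2\le\mathbb EX+3\lambda\mathbb EX^2+\frac{\Lambda}{\lambda k},$$

$$\text{(c)}\quad \hat{\mathbb E}X\le\mathbb EX+\lambda\mathbb EX^2+\frac{\Lambda}{\lambda k}.$$

*Proof.* For $|x|\le1/3$, we have $e^{-x-x^2}\le1-x$, $\ e^{x+x^2}\le1+x+3x^2$ and $e^x\le1+x+x^2$. In each inequality, put $x=\lambda X$, take expectations, and use $1+y\le e^y$. Multiply over the $k$ copies and apply Markov's inequality. $\square$

The definitions of $n_V$ and $\lambda_j$ give

$$\frac{\Lambda_j}{\lambda_jn_V}=\lambda_ju_j,\qquad \Gamma\le\frac{u_J}{20},\qquad \lambda_j\le\frac{\Gamma}{u_j}\le\frac1{20}. \tag{4}$$

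**Lemma A.4** (Certificate). *Let $\mathcal D$ and $A$ be arbitrary, and let $t\ge1$. With probability at least $1-2\delta^{2t}$, every non-root node satisfies $R(h)\le\mathrm{sc}(h)+t\Gamma$. On this event, $R(\hat h)\le tU$.*

*Proof.* Condition on the tree, which is independent of $V$. By (3), level $j$ has at most $e^{3\Lambda_j/4}$ nodes. For each of them, apply Lemma A.3(a) to its loss minus its parent's loss, with parameters $\lambda_j$ and $t\Lambda_j$. The total failure probability is at most

$$\sum_je^{-t\Lambda_j/4}\le\sum_j\delta^{t(j+2)}\le2\delta^{2t}.$$

Sum these inequalities along the path from the root to $h$. The losses telescope, and (4) gives the first claim. The second follows because scores are nonnegative. $\square$

*Proof of Theorem 4.2.* We first find a good path in the tree, starting at the root. Given $h_{j-1}$ with $\Delta(h_{j-1})\le4u_j$, let $h_j$ be its first child with $R_0(h_j)\le u_j$. Stop if $R(h_j)<\tau$ or $j=J$. Otherwise, Lemma A.1 gives $\Delta(h_j)\le2u_j=4u_{j+1}$, and we continue. By Lemma A.2, the construction fails with probability at most $\sum_j\delta^{j+2}\le2\delta^2$.

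Let $s$ be the last level of the path, and put $g=\max\{\tau-R(h_s),0\}$. Under either stopping condition, Lemma A.1 gives

$$R(h_s)+g\le\tau+u_J,\qquad \Delta(h_s)\le2u_s+g .$$

Let $Z_j=\mathcal L(h_j,z)-\mathcal L(h_{j-1},z)$. By the triangle inequality,

$$\mathbb EZ_j^2\le\mathbb E|Z_j|\le\Delta(h_j)+\Delta(h_{j-1})\le6u_j+g\,\mathbb I[j=s].$$

The path is independent of $V$. Apply Lemma A.3(b) to each $Z_j$ with parameters $\lambda_j$ and $\Lambda_j$, and sum over $j\le s$. By (4), except with probability $2\delta^2$,

$$\mathrm{sc}(h_s)\le R(h_s)+3\lambda_sg+19\Gamma\le\tau+u_J+19\Gamma .$$

Since $\hat h$ minimizes the score, $U\le\tau+u_J+20\Gamma\le\tau+2\epsilon$. Lemma A.4 with $t=1$ gives $R(\hat h)\le U$. The total failure probability is at most $6\delta^2\le\delta/4$.

It remains to count examples. The pools contain

$$\sum_j16(j+2)m_j\le\frac{32}{u_J^2}\sum_ju_j^2(j+1)m_j\le\frac{128I^2}{\epsilon^2}$$

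points. For the validation set, subadditivity of the square root gives

$$\sum_j\sqrt{u_j\Lambda_j}\le2\sum_i\sqrt{K_i}\sum_{j\ge i}\sqrt{u_j}\le7\sum_i\sqrt{u_iK_i}=63I .$$

Since $u_J>\epsilon/2$ and $I\ge\epsilon$, we obtain $n_V\le CI^2/\epsilon^2$. $\square$

### A.3 LEARNING CURVES OF ORDER $1/n$

*Proof of Corollary 4.4.* First assume $\tau\le1/2$. We prove the bound with failure probability $\delta$, for any $\delta\le1/25$.

The function $m(u)=\lceil D/u\rceil$ is a clean sample complexity, and $I\le C\sqrt{D\bar\tau}$. Put $\epsilon(\bar\tau)=C_1\sqrt{D\bar\tau/n}$ for a large constant $C_1$. Then $n$ examples suffice to run Algorithm 1 whenever $\epsilon(\bar\tau)\le\bar\tau$.

Consider the grid of values $\bar\tau\in\{1/2,1/4,\dots\}$ with $\epsilon(\bar\tau)\le\bar\tau/4$. If the grid is empty, then $n\le CD$ and the claim is trivial. Otherwise its smallest value is $O(D/n)$. Run the algorithm on $S$ for the grid values in increasing order. Return the first output with $U\le\bar\tau$, or the last output if there is none.

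Let $\bar\tau_1$ be the smallest grid value that is at least $\tau$, and let $\bar\tau_2=\min\{2\bar\tau_1,1/2\}$. Except with probability $\delta/2$, the conclusion of Theorem 4.2 holds for both values. If $\bar\tau_2=2\bar\tau_1$, that run has $U\le\tau+\bar\tau_2/2\le\bar\tau_2$. In either case, the search ends no later than $\bar\tau_2$.

If the search ends at $\bar\tau_1$ or $\bar\tau_2$, the bound follows from $\bar\tau_2\le4\tau+O(D/n)$. For each grid value $\bar\tau<\tau$, apply Lemma A.4 with $t=\tau/\bar\tau$. If the search ends there, then $R(\hat h)\le tU\le\tau$. These values of $t$ exceed $1,2,4,\dots$ respectively, so the added failure probability is at most $2(\delta^2+\delta^4+\cdots)\le\delta/2$.

For general $\tau$, replace each example independently with probability $1/2$ by a dummy. The dummy has zero loss for every model, counts as clean, and is ignored by $A$. This halves both $\tau$ and $R$. The new clean distribution puts some weight $w$ on $\mathcal D_0$, so the new clean risk is $wR_0$.

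Consider $k$ examples from the new clean distribution. If $wk\le8b$, the clean risk is at most $8D/k$. Otherwise, by Chernoff's bound, at least $wk/2$ examples are real except with probability $\delta$. The clean risk is then at most $2D/k$ except with a further probability $\delta$. The first part now applies with $8D$ and $2\delta$. $\square$

For completeness, we recall the conversion used in Application 2. Run the algorithm on the first half of $k$ clean examples. The products $\prod_t\exp(R_0(\mathbf w_t)/2-\mathcal L(\mathbf w_t,z_t))$ form a supermartingale. Hence $\sum_tR_0(\mathbf w_t)\le2\rho^{-2}+2\log(2/\delta)$ with probability at least $1-\delta/2$. There are at most $\rho^{-2}+1$ distinct iterates. Choose the one with the least error on the second half. Lemma A.3(c), applied to $\pm\mathcal L$ with $\lambda=1/3$, shows that its clean risk is $O((\rho^{-2}+b)/k)$ with overall probability at least $1-\delta$.

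## B APPENDIX: BOUNDED LABEL NOISE

*Proof of the upper bound in Theorem 4.5.* Here $B$ indicates that the label was replaced. Put $X_h=\mathcal L(h,z)-B$.

If $h$ equals $f(x)$ throughout $\mathcal U(x)$, then $X_h=0$. At any other $x$, the loss is $1$ whenever $B=0$, so $\mathbb E[X_h\mid x]\ge1-2\eta(x)\ge\beta$. Hence

$$\mathbb EX_h^2=\Delta(h)\le R^\star(h)\le\mathbb EX_h/\beta . \tag{5}$$

We show by induction that the node $h_j$ kept at level $j$ has $\mathbb EX_{h_j}\le3u_j$. Its parent has $\Delta\le4\kappa u_j$. For the root this is immediate, and otherwise (5) gives $\Delta(h_{j-1})\le6u_j/\beta\le4\kappa u_j$. By Lemmas A.2 and A.1, except with probability $\delta^{j+2}$, some child $h'$ has $\mathbb EX_{h'}\le u_j$.

Apply Lemma A.3(c) on the fresh examples to $\pm X_h$ for every child $h$, with $\lambda=\beta/3$ and $\Lambda=4K_j$. By (3) and (5), except with probability $2\delta^{j+2}$, all children satisfy

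$$|\hat{\mathbb E}X_h-\mathbb EX_h|\le\tfrac13\mathbb EX_h+\tfrac13u_j .$$

Minimizing the empirical risk also minimizes $\hat{\mathbb E}X_h$. Therefore $\frac23\mathbb EX_{h_j}\le\frac43u_j+\frac23u_j$, which completes the induction.

Now (5) gives $R^\star(h_J)\le3\epsilon/\beta$, with failure probability at most $3\sum_j\delta^{j+2}\le\delta$. Level $j$ uses $O(\beta^{-2}(j+1)m_j)$ examples. $\square$

## C APPENDIX: PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.3.* We build one block of points for each scale $u_j$.

*Construction.* Put $a=1/64$. For $0\le j\le J$, let

$$G_j=2^{4+\lfloor j/2\rfloor},\qquad k_j=\Big\lfloor\frac{au_jm_j}{8}\Big\rfloor,\qquad p_j=\frac{au_j}{k_j},\qquad \gamma_j=\min\Big\{\frac12,\ \frac1{80}\sqrt{\frac{(j+1)m_j}{n}}\Big\}.$$

The assumption on $m$ gives $au_jm_j/8\ge2b$. Hence $k_j\ge6$ and $k_j\ge au_jm_j/16$.

Block $j$ consists of $k_j$ groups of $G_j$ points, and each point has mass $p_j$. The blocks have total mass $\sum_jaG_ju_j\le\frac{\bar\tau}{4}\sum_j2^{-j/2}<\bar\tau$. The remaining mass lies on one point, whose label is always $0$.

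A Hamming ball of radius $k_j/2$ in $[G_j]^{k_j}$ has at most $2^{k_j}G_j^{k_j/2}$ elements. Greedy selection therefore gives a code $\mathcal C_j$ with pairwise distances greater than $k_j/2$ and $|\mathcal C_j|\ge G_j^{k_j/4}$. Since $\log G_j\ge(j+1)/3$,

$$\log|\mathcal C_j|\ge\max\Big\{6\log2,\ \frac{a(j+1)u_jm_j}{192}\Big\}. \tag{6}$$

A member of the family is specified by one codeword per block. A codeword marks one point in each group, and the target $f$ is the indicator of the marked points. In block $j$, the label $f(x)$ is flipped with probability $(1-\gamma_j)/2$. Let $\mathcal D_0$ be the distribution conditioned on no flip. Then $\tau=R(f)\le\bar\tau/2\le1/4$, and each marked point of block $j$ has $\mathcal D_0$-mass in $[p_j/2,p_j]$.

*The algorithm $A$.* In block $j$, suppose that positive examples have been seen in at least $k_j/2$ groups and that some codeword agrees with all of them. This codeword is unique, and $A$ predicts according to it. In all other cases, and at the remaining point, $A$ predicts $0$.

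Feed $A$ with $M\ge m_j$ clean examples, for any $j\ge0$. A block $i\le\min\{j,J\}$ is left undecoded only if more than $k_i/2$ of its marked points are unseen. By a union bound over sets of marked points, this has probability at most

$$2^{k_i}e^{-Mau_i/4}\le e^{-Mau_i/8}\le\exp(-2^{j-i+1}b).$$

These probabilities sum to at most $\delta$. If all these blocks are decoded, then $R_0\le\sum_{i>j}au_i\le u_{j+1}$. Since $m$ is non-increasing, this verifies Definition 4.1 for $u\in[u_{j+1},u_j]$. For $u\ge u_0$, it suffices to note that $R_0\le2au_0$ always holds on clean input.

*Each block is hard to decode from noisy data.* Draw the codewords independently and uniformly, and condition on those outside block $j$. Two codewords of $\mathcal C_j$ give targets that differ on more than $k_j$ and at most $2k_j$ points. The KL divergence between the corresponding laws of $S$ is at most

$$2nk_jp_j\,\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le8nau_j\gamma_j^2\le\frac{a(j+1)u_jm_j}{800}\le\frac14\log|\mathcal C_j|, \tag{7}$$

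where the last step uses (6). By Fano's inequality, any estimate of the codeword is wrong with probability at least $1-\frac14-\frac16>\frac12$.

Estimate the codeword by the one whose target is nearest to $\hat h$ on block $j$, and let $F_j$ be the event that this estimate is wrong. On $F_j$, the classifier $\hat h$ differs from $f$ on at least $k_j/2$ points of the block. Each such point adds $p_j\gamma_j$ to the risk, and no disagreement with $f$ lowers the risk. Hence

$$R(\hat h)-\tau\ge T:=\sum_{j=0}^J\frac{au_j\gamma_j}{2}\,\mathbb I[F_j].$$

*Summing over blocks.* Let $T_{\max}=\sum_jau_j\gamma_j/2$. Since $0\le T\le T_{\max}$ and $\mathbb ET\ge T_{\max}/2$, we have $T\ge T_{\max}/4$ with probability at least $1/3$.

If some $\gamma_j$ equals $1/2$, then $T_{\max}\ge au_J/4\ge a\epsilon/8$. Otherwise, $T_{\max}=aI/(160\sqrt n)\ge a\epsilon/160$. In both cases, $T_{\max}/4\ge10^{-5}\epsilon$. The probability bound holds on average over the codewords, so it holds for some member of the family. $\square$

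*Proof of the lower bound in Theorem 4.5.* Use the same construction with $\mathcal U(x)=\{x\}$ and all $\gamma_j=1/2$, so that $\eta=1/4$. The verification of Definition 4.1 is unchanged. If $n\le(J+1)m_J/1600$, then (7) holds for block $J$. Hence $F_J$ has probability at least $1/2$ for some member of the family. On this event,

$$R^\star(\hat h)\ge k_Jp_J/2=u_J/128\ge\epsilon/256 .\qquad\square$$
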